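# OCCUPATION MEASURES FOR GENERIC MULTIDIMENSIONAL CONTROLLED FILTERS: TOTAL RECALL AND ITS CONSEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the controlled nonlinear filter of a uniformly elliptic diffusion in $\mathbb R^d$, $d\ge2$, with bounded Lipschitz coefficients and a sensor function in $C_b^2$. Under explicit geometric conditions, and also for Baire-generic coefficients, the value of the filter at one instant determines the entire past of the observation increments and of the relaxed control. For these models all controls are generated by one and the same Borel feedback. A stationary solution is determined in law by its ergodic occupation measure, and these measures form a simplex with mutually singular extreme points. If there are at least two actions and the drift points uniformly inward at infinity, this is the Poulsen simplex. For a fixed initial value, a single discounted occupation measure also determines the law of the solution.

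*AMS subject classifications.* Primary 93E11, 93E20; secondary 35R30, 46A55.

*Key words and phrases.* Controlled nonlinear filters, occupation measures, Markov controls, backward uniqueness, Poulsen simplex.

## 1. Introduction.

**1.1. *An overview.*** Bhatt and Borkar (1996) characterize the occupation measures of a controlled martingale problem on a Polish space by linear equations. They also show that each of them is produced by a relaxed Markov control. Their principal application is the controlled nonlinear filter. Both results look like large reductions of the control problem: a process is replaced by an averaged marginal, and a control depending on the past by one depending on the present.

We ask how much these reductions discard in the case of the filter. In dimension at least two, the answer for generic coefficients is that they discard nothing. The reason is a property that we call *total recall*: the filter determines the observations and controls that led to it, even if its initial value is unknown. We prove it under explicit conditions in Theorem 2.1, and generically in Theorem 3.1. One of the generic classes consists of smooth sensors and actuators of bounded range.

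Total recall has the following consequences.

- A single Borel map $v$, depending only on the model, satisfies $\pi_t=v(\mu_t)$ for every solution $(\mu,\pi)$. In particular, the same Markov control generates every optimal solution for every cost.
- Every ergodic occupation measure, extreme or not, belongs to exactly one stationary solution. That solution is a time-homogeneous Markov process.
- The ergodic occupation measures form a simplex, and its extreme points have mutually singular state marginals. With an inward drift and at least two actions, the extreme points are dense.

For a fully observed nondegenerate diffusion, by contrast, the extreme points have equivalent state marginals and nonrandomized controls; see Borkar (2005).

Earlier work constructs Markov controls or Markov solutions, as in Kurtz and Stockbridge (1998), Bhatt and Borkar (2005) and Athreya, Borkar and Gadhiwala (2023). The closest results in filtering known to us concern the nonexistence of finite-dimensional filters [Hazewinkel, Marcus and Sussmann (1983); Ocone (1988)]. These exclude regular finite-dimensional descriptions of the filter, but do not show that it separates observation paths. In discrete time, coding of past symbols by a filter is familiar from the setting of Blackwell (1957).

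The proof combines two ideas from partial differential equations. One is backward uniqueness in a half-space, due to Escauriaza, Seregin and Šverák (2003). The other is that a source with a corner must radiate [Ikehata (1999); Blåsten, Päivärinta and Sylvester (2014); Blåsten (2018)]. From that elliptic theory we borrow the use of exponential solutions and of an exposed corner. A related parabolic result is that of Zhao (2023), who recovers a moving source of known intensity from final data. In our problem the unknowns enter the coefficients, the intensity is the derivative of a Hölder function, and the drift is only measurable in time. Lemma 2.3 handles this by a blow-up argument in the manner of Simon (1997).

Section 2 proves total recall under explicit conditions, and Section 3 treats generic models. Section 4 studies the occupation measures. Section 5 lists some remaining questions.

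**1.2. *Notation.*** For a Polish space $S$, let $\mathscr P(S)$ be its probability measures with the weak topology. Put $E=\mathscr P(\mathbb R^d)$, and let $U$ be a compact metric space of actions. We write $\nu(f)=\int f\,d\nu$ and identify measures with their densities. Functions of $u\in U$ are extended to $\pi\in\mathscr P(U)$ by integration.

Measurable paths $\pi:[0,T]\to\mathscr P(U)$ are identified with the measures $\pi_t(du)\,dt$. They form a compact metrizable space. We write $a:\nabla^2f=\sum a_{ij}\partial_{ij}f$, and the dot product is bilinear also on $\mathbb C^d$. The space $W^{2,1}_r$ consists of functions with two space derivatives and one time derivative in $L^r$. Constants $C$ may change from line to line.

**1.3. *Problem framework.*** The signal and the $\mathbb R^k$-valued observation are
$$dX_t=m(X_t,\pi_t)\,dt+a^{1/2}(X_t)\,dW_t,\qquad dY_t=h(X_t)\,dt+dW'_t,$$
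with independent Wiener processes $W,W'$. A *model* is a triple $(m,a,h)$ as in Example 4 of Bhatt and Borkar (1996). Thus $m$ is bounded, continuous and Lipschitz in $x$ uniformly in $u$. The symmetric matrix $a$ is bounded, Lipschitz and uniformly positive definite, and $h\in C_b^2$. Put
$$L^uf=\tfrac12a:\nabla^2f+m(\cdot,u)\cdot\nabla f,\qquad \gamma_\nu(f)=\nu(fh)-\nu(f)\nu(h).$$
For $\Psi(\nu)=G(\nu(f_1),\dots,\nu(f_n))$, with $G\in C^2$ and $f_i\in C_0^2$, the generator of the filter is
$$A\Psi(\nu,u)=\sum_i\partial_iG\,\nu(L^uf_i)+\tfrac12\sum_{i,j}\partial_{ij}G\,\gamma_\nu(f_i)\cdot\gamma_\nu(f_j).$$

A *solution* is a progressive $E\times\mathscr P(U)$-valued process $(\mu,\pi)$ for which all the processes $\Psi(\mu_t)-\int_0^tA\Psi(\mu_s,\pi_s)\,ds$ are martingales. We take a continuous version of $\mu$. (Kolmogorov's criterion applies to each $\mu_t(f)$, and Doob's inequality for cutoff functions prevents loss of mass.) Stationary solutions are indexed by $\mathbb R$.

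Occupation measures are averages over $t$ of $\mathbb E[\delta_{\mu_t}\otimes\pi_t]$. The discounted one uses the weight $\alpha e^{-\alpha t}$, and the finite-horizon one uses the uniform weight on $[0,T]$. For a stationary solution all weights give the same *ergodic occupation measure*. By Theorem 2.1 of Bhatt and Borkar (1996), the set of these is
$$\Gamma=\Big\{\eta\in\mathscr P(E\times U):\int A\Psi\,d\eta=0\text{ for all }\Psi\Big\}.$$

We use the pathwise form of the filter [Clark (1978); Fleming and Pardoux (1982)]. An *input* on $[0,T]$ consists of a $\frac13$-Hölder path $y$ in $\mathbb R^k$ and a measurable path $\pi$ in $\mathscr P(U)$. Set
$$\mathcal G_tf=e^{y_t\cdot h}L^{\pi_t}(e^{-y_t\cdot h}f)-\tfrac12|h|^2f=\tfrac12a:\nabla^2f+B_t\cdot\nabla f+V_tf.$$
The coefficients $B,V$ are bounded, and $B$ is Lipschitz in $x$.

DEFINITION 1.1. A *history* of length $T$ is an input together with a Borel family $(\rho_t)_{0\le t\le T}$ of nonzero positive measures of bounded mass, such that $p_t=e^{-y_t\cdot h}\rho_t$ satisfies
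$$p_t(f)=p_0(f)+\int_0^tp_s(\mathcal G_sf)\,ds,\qquad f\in C_c^2,\quad 0\le t\le T.\tag{1.1}$$
The history *ends at* $\rho_T/\rho_T(1)$.

Adding a constant to $y$ does not affect this definition. We identify inputs whose paths $y$ have the same increments and whose controls agree a.e.

DEFINITION 1.2. A model has *total recall* if any two histories of the same length that end at the same measure have the same input.

We now give sufficient conditions. Write
$$m(x,u)=b(x)+c(u)+g(x,u),$$
where $b$ is bounded Lipschitz and $c$ is continuous.

CONDITION 1. There is a connected open set $D$ on which $g=0$, $h=0$ and $a$ is $C^2$. It contains an open half-space $H$ on which $a$ is constant. Either $c\equiv0$, or else $b\equiv0$ and $a$ is constant on $\mathbb R^d$.

A *corner* is a point $x_0$ with the following data. There are linearly independent vectors $\ell_1,\dots,\ell_d$, defining the cone $\Sigma=\{\xi:\ell_i\cdot\xi\ge0\text{ for all }i\}$. There is a ball $O$ centered at $x_0$, on which $a$ is $C^2$, such that $O\setminus(x_0+\Sigma)\subset D$. Finally, there is a profile
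$$F(x)=f(x)\prod_{i=1}^d\big(\ell_i\cdot(x-x_0)\big)_+^{n_i},\tag{1.2}$$
with integers $n_i\ge4$ and $f$ smooth and nonvanishing on $O$. We use two kinds of corner.

- At a *sensor corner with direction* $e\in\mathbb R^k\setminus\{0\}$, we have $h=Fe$ and $g=0$ on $O$.
- At an *actuator corner with weight* $\psi\in C(U)$, we have $h=0$ and $g(x,u)=\psi(u)F(x)e$ on $O$, for some $e\in\mathbb R^d\setminus\{0\}$.

CONDITION 2. The directions of the sensor corners span $\mathbb R^k$. The weights of the actuator corners, together with the components of $c$, separate the points of $\mathscr P(U)$.

The last condition is used only in Section 4.3.

CONDITION 3. For some $\kappa>0$, we have $m(x,u)\cdot x\le-\kappa|x|$ for all $u$ and all sufficiently large $|x|$.

**1.4. *Examples.*** Let $d\ge2$, $k=1$, $a=I$ and $h(x)=\prod_i(1-x_i^2)_+^4$. This sensor has a cube as its field of view.

EXAMPLE 1. Let $dX_t=c(\pi_t)\,dt+dW_t$, where $U$ is finite and the velocities $c(u)$ are affinely independent. Conditions 1 and 2 hold, with $D$ the complement of the cube.

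EXAMPLE 2. Let $U=\{0,1\}$ and $m(x,u)=b(x)+u\,h(x-3e_1)e_1$, where $b$ is any bounded Lipschitz field. Conditions 1 and 2 hold. For $b(x)=-x/\sqrt{1+|x|^2}$, so does Condition 3.

Some hypothesis is necessary: if $h=0$, the filter does not depend on $y$.

## 2. Total recall.

**2.1. *Preliminaries.*** We use two known theorems about a function $q$ satisfying
$$|\partial_tq-\tfrac12a:\nabla^2q|\le C(|q|+|\nabla q|).\tag{2.1}$$

*Backward uniqueness* [Escauriaza, Seregin and Šverák (2003)]. Let $a$ be constant and let $H$ be a half-space. Suppose $q$ is bounded, belongs to $W^{2,1}_2$ on bounded subsets of $(s,T)\times H$, and satisfies (2.1) there. If $q(T,\cdot)=0$ on $H$, then $q=0$. No boundary condition is required.

*Unique continuation* [Saut and Scheurer (1987)]. Let $a$ be $C^1$ on a connected open set $D$. Suppose $q\in W^{2,1}_{2,\rm loc}((s,T)\times D)$ satisfies (2.1) locally. If $q$ vanishes on $(s,T)\times D'$ for a nonempty open $D'\subset D$, then $q=0$.

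LEMMA 2.1. *Consider a history of length $T$. Let $0<s<T$ and $\varpi(x)=(1+|x|^2)^{-1}$. The following hold, with constants depending only on $s$, $T$, $\max|y|$ and the bounds on the model.*

(i) *The path $p$ is weakly continuous. The ratios $p_t(1)/p_T(1)$ and $p_t(\varpi)/p_T(\varpi)$ lie in $[C^{-1},C]$ for $0\le t\le T$.*

(ii) *On $[s,T]\times\mathbb R^d$, $p$ has a density whose supremum norm and a Hölder norm are at most $Cp_T(1)$, and $\nabla p$ is square integrable. The density is strictly positive for $0<t<T$.*

(iii) *If $a$ is $C^2$ near the closure of a bounded open set $O$, then $p\in W^{2,1}_r((s,T)\times O)$ for all $r<\infty$.*

PROOF. By cutoff, (1.1) extends to $C_b^2$. Since $|\mathcal G_t1|\le C$ and $|\mathcal G_t\varpi|\le C\varpi$, Gronwall's lemma gives (i).

A measure solution of a Fokker–Planck equation with Lipschitz uniformly elliptic diffusion matrix and bounded lower-order coefficients has a continuous density with locally square integrable spatial gradient [Bogachev, Krylov, Röckner and Shaposhnikov (2015), Section 6.4]. Thus $p$ is a weak solution of
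$$\partial_tp=\tfrac12\operatorname{div}(a\nabla p)+\operatorname{div}\big((\tfrac12\operatorname{div}a-B)p\big)+Vp.\tag{2.2}$$
The local boundedness, Hölder and Harnack estimates of Aronson and Serrin (1967) hold uniformly in space. With (i) and the energy inequality they give (ii).

Where $a$ is $C^2$, the field $\frac12\operatorname{div}a-B$ is locally Lipschitz in $x$. Interior $L^r$ regularity then gives (iii) [Ladyzhenskaya, Solonnikov and Ural'tseva (1968), Chapter IV]. □

LEMMA 2.2. *Two histories with the same input and $\rho_T=\rho'_T$ coincide.*

PROOF. Let $\mathcal A=1-\frac12\operatorname{div}(a\nabla\,\cdot)$, and give $H^{-1}(\mathbb R^d)$ the norm $\|q\|=\|\mathcal A^{-1/2}q\|_{L^2}$. On this space $\mathcal A$ is positive and self-adjoint, with domain $H^1$.

By Lemma 2.1 and (2.2), the difference $q=p-p'$ belongs to $L^2(s,T;H^1)$ for $s>0$, and
$$\|\partial_tq+\mathcal Aq\|\le C\|q\|_{L^2}=C\|\mathcal A^{1/2}q\|.$$
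By the theorem of Bardos and Tartar (1973), a function with these properties that vanishes at $T$ vanishes on $[s,T]$. Continuity covers $t=0$. □

**2.2. *A corner cannot hide a source.*** The next lemma is the main step.

LEMMA 2.3. *Let $d\ge2$, and let $F$ be as in (1.2), with $x_0=0$. Let $\Phi$ be $F$, $F^2$ or $e\cdot\nabla F$ with $e\ne0$. Let $N$ be the degree of its leading homogeneous part $\Phi_0$.*

*Let $Z$ be a real $\frac13$-Hölder function on an open interval $J$. Suppose that $w$ is defined on $J\times O$ and vanishes for $x\notin\Sigma$, that $w-Z\Phi\in W^{2,1}_{d+3,\rm loc}$, and that*
$$\big|\partial_t(w-Z\Phi)-\tfrac12a:\nabla^2w\big|\le C\big(|\nabla w|+|x|^{N+1/2}\big)\quad\text{a.e.}\tag{2.3}$$
*Then $Z$ is constant.*

PROOF. In all three cases $\Phi$ is $C^2$, vanishes off $\Sigma$, and satisfies $|\nabla^j\Phi|\le C|x|^{N-j}$ near $0$ for $j\le2$. Write
$$Q_r=\{(t,x):|t-t_*|<r^2,\ |x|<r\}.$$

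*Step 1. Decay at the corner.* Fix $\varepsilon>0$ and $C_1$. We claim that there are $r_0,C_\varepsilon$ with the following property. Let $r\le r_0$, and let $q\in W^{2,1}_{d+3,\rm loc}(Q_r)$ be bounded and vanish for $x\notin\Sigma$. If $|\partial_tq-\frac12a:\nabla^2q|\le C_1|\nabla q|+M$, then
$$\sup_{Q_{r/2}}|q|\le\varepsilon\sup_{Q_r}|q|+C_\varepsilon r^2M.\tag{2.4}$$

Otherwise, rescaling gives functions $q_j$ on a unit cylinder, bounded by $1/\varepsilon$, with $\sup_{Q_{1/2}}|q_j|=1$. They solve equations whose drift and right side tend to zero and whose diffusion matrix tends to $a(0)$. By interior $W^{2,1}_{d+3}$ estimates, a subsequence converges locally uniformly to a nonzero solution of $\partial_tq=\frac12a(0):\nabla^2q$. This solution is analytic in $x$ and vanishes off $\Sigma$, which is impossible.

Let $\omega$ be a nondecreasing subadditive modulus of continuity for $Z$, positive on $(0,\infty)$. Subadditivity gives $\omega(s)\ge s\,\omega(1)/2$ for $s\le1$. Apply (2.4) to
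$$q=w-(Z-Z(t_*))\Phi.$$
By (2.3), we may take $r^2M\le C\phi(r)$, where $\phi(r)=r^N\omega(r^2)$. Since $\phi(r)\le2^{N+2}\phi(r/2)$, iteration with $\varepsilon=2^{-N-3}$ gives
$$\sup_{Q_r}\big|w-(Z-Z(t_*))\Phi\big|\le Cr^N\omega(r^2)\tag{2.5}$$
for small $r$, uniformly for $t_*$ in compact subsets of $J$. Taking $\omega(s)=Cs^{1/3}$ and $t=t_*$, we obtain
$$|w(t,x)|\le C|x|^{N+2/3}\tag{2.6}$$
near $x=0$, locally uniformly in $t$.

*Step 2. Localization in time.* For $\chi\in C_c^\infty(J)$, put
$$\tilde w=\chi w,\qquad \tilde Z(t)=\chi(t)Z(t)-\int_{-\infty}^t\chi'Z\,ds.$$
Then $\partial_t(\tilde w-\tilde Z\Phi)=\chi\,\partial_t(w-Z\Phi)+\chi'w$. By (2.6), the new pair satisfies (2.3) on $\mathbb R\times O$, after shrinking $O$. Also, $\tilde Z$ and $Z$ have the same increments on any interval where $\chi=1$.

We may therefore assume that $J=\mathbb R$, that $w$ has compact support in time, and that $Z$ is constant near each of $\pm\infty$. Then (2.5) is uniform in $t_*\in\mathbb R$.

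*Step 3. Blow-up.* Suppose $Z$ is not constant. From now on let
$$\omega(s)=\max_{|t-t'|\le s}|Z(t)-Z(t')|.$$
Since $s^{-1/4}\omega(s)\to0$ as $s\to0$, this function attains its maximum over $(0,1/j]$ at some $s_j$. Choose $t_j$ so that
$$Z_j(t)=\frac{Z(t_j+s_jt)-Z(t_j)}{\omega(s_j)}$$
satisfies $\max_{[0,1]}|Z_j|=1$. The choice of $s_j$ gives
$$|Z_j(t)-Z_j(t')|\le|t-t'|^{1/4}\qquad\text{for }|t-t'|\le1.$$
Along a subsequence, $Z_j$ converges locally uniformly to a nonconstant function $Z_\infty$ of at most linear growth.

Set
$$w_j(t,\xi)=\frac{w(t_j+s_jt,\sqrt{s_j}\,\xi)}{s_j^{N/2}\omega(s_j)},\qquad \Phi_j(\xi)=s_j^{-N/2}\Phi(\sqrt{s_j}\,\xi).$$
The $\Phi_j$ are locally bounded in $C^2$ and converge to $\Phi_0$. For each $R\ge1$ and all large $j$, (2.5) gives $|w_j-Z_j\Phi_j|\le CR^{N+2}$ on $\{|t|<R^2,|\xi|<R\}$, with $C$ independent of $R$. Since $\omega(s_j)\ge s_j\omega(1)/2$, (2.3) gives
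$$\big|\partial_t(w_j-Z_j\Phi_j)-\tfrac12a(\sqrt{s_j}\,\xi):\nabla^2w_j\big|\le Cs_j^{1/2}|\nabla w_j|+Cs_j^{1/4}|\xi|^{N+1/2}.$$
Apply the interior estimates to $w_j-Z_j\Phi_j$. A subsequence of $w_j$ converges locally uniformly to a function $w_\infty$ of polynomial growth, supported in $\mathbb R\times\Sigma$. In the sense of distributions on $\mathbb R^{1+d}$,
$$\partial_t(w_\infty-Z_\infty\Phi_0)=\tfrac12a_0:\nabla^2w_\infty,\qquad a_0=a(0).\tag{2.7}$$

*Step 4. The limit equation forces $Z_\infty$ to be constant.* Let $\mathcal T=\{\sum z_i\ell_i:\operatorname{Re}z_i>0\}\subset\mathbb C^d$. On this open set define
$$\widehat\Phi_0(\zeta)=\int_\Sigma\Phi_0(\xi)e^{-\zeta\cdot\xi}\,d\xi.$$
In our three cases this is a nonzero constant times
$$\prod z_i^{-n_i-1},\qquad\prod z_i^{-2n_i-1},\qquad(e\cdot\zeta)\prod z_i^{-n_i-1},$$
respectively.

Choose $\operatorname{Re}\zeta\in\mathcal T$, with $e\cdot\operatorname{Re}\zeta\ne0$ in the third case. Since $d\ge2$, we can choose $\operatorname{Im}\zeta$ orthogonal to $\operatorname{Re}\zeta$ and of the same length, both with respect to $a_0$. Then $\zeta\cdot a_0\zeta=0$ and $\widehat\Phi_0(\zeta)\ne0$. For $\tau>0$ and $\lambda\in\mathbb R$, put
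$$\zeta(\lambda)=\tau\zeta-\frac{i\lambda\,\bar\zeta}{\tau\,\zeta\cdot a_0\bar\zeta},\qquad\text{so that}\qquad\tfrac12\zeta(\lambda)\cdot a_0\zeta(\lambda)=-i\lambda.$$

Fix $\theta\in C_c^\infty(\mathbb R)$. By homogeneity, if $\tau$ is large, then $\zeta(\lambda)\in\mathcal T$ and $\widehat\Phi_0(\zeta(\lambda))\ne0$ on the support of $\theta$. Define
$$\varphi(t,\xi)=\int\frac{\theta(\lambda)}{\widehat\Phi_0(\zeta(\lambda))}\,e^{i\lambda t-\zeta(\lambda)\cdot\xi}\,d\lambda.$$
This function solves $\partial_t\varphi+\frac12a_0:\nabla^2\varphi=0$. On $\mathbb R\times\Sigma$, it and its derivatives decrease faster than any power of $|t|+|\xi|$. It is therefore an admissible test function in (2.7). The terms containing $w_\infty$ cancel, leaving
$$\int Z_\infty(t)\,\frac d{dt}\Big(\int\theta(\lambda)e^{i\lambda t}\,d\lambda\Big)dt=0.$$
As $\theta$ is arbitrary, the tempered distribution $Z_\infty'$ has Fourier transform zero. This contradicts Step 3. □

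**2.3. *Recovery of the input.***

THEOREM 2.1. *If $d\ge2$ and Conditions 1 and 2 hold, the model has total recall.*

PROOF. Take two histories ending at the same measure, normalized so that $\rho_T=\rho'_T$. It suffices to treat $T\le T_0$, for some $T_0>0$ depending only on the model. Lemma 2.2 then allows us to proceed backward in steps of length $T_0$. Fix a half-space $H'$ whose closure lies in $H$.

Where $a$ is $C^2$ and $0<t<T$, Lemma 2.1 shows that $\nabla\log\rho$ is continuous and that
$$\partial_t(\log\rho-y\cdot h)=\frac{(L^{\pi_t})^*\rho}{\rho}-\tfrac12|h|^2.\tag{2.8}$$
Put $w=\log\rho-\log\rho'$ and $\Delta_t=m(\cdot,\pi_t)-m(\cdot,\pi'_t)$. Subtracting the two equations gives
$$\partial_t\big(w-(y-y')\cdot h\big)=\tfrac12a:\nabla^2w+\beta\cdot\nabla w-\operatorname{div}\Delta_t-\Delta_t\cdot\nabla\log\rho'.\tag{2.9}$$
Here $\beta=\frac12a\nabla\log(\rho\rho')+\operatorname{div}a-m(\cdot,\pi_t)$ is locally bounded.

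*Step 1. The translations $c(\pi_t)$ and $c(\pi'_t)$ agree a.e.* There is nothing to prove if $c\equiv0$. So assume $b\equiv0$ and $a$ is constant. Put
$$\delta(t)=\int_t^T\big(c(\pi_s)-c(\pi'_s)\big)ds,\qquad\tilde\rho_t(x)=\rho'_t(x+\delta(t)).$$
For $x\in D_t=D\cap(D-\delta(t))$, both $\rho$ and $\tilde\rho$ solve
$$\partial_tq=\tfrac12a:\nabla^2q-c(\pi_t)\cdot\nabla q.$$
A time-dependent translation removes the drift, so both are analytic in $x\in D_t$.

Take a sensor corner $x_0$, with data $O,\Sigma,F,e$. Choose a box $P=\{x:|\ell_i\cdot(x-x_0)|<r\text{ for all }i\}$ with closure in $O$. Choose a path in $D$ from $H'$ to a point $x_1\in P\setminus(x_0+\Sigma)$. Take $T_0$ so small that translations by at most $2T_0\max|c|$ keep $\overline{H'}$ in $H$, $P$ in $O$, the path in $D$, and $x_1$ outside $x_0+\Sigma$.

Backward uniqueness gives $\rho_t=\tilde\rho_t$ on $H'$ for $t>0$. By analyticity, equality extends along the path, and then to
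$$\{x\in P:\ x\notin x_0+\Sigma,\ \ x+\delta(t)\notin x_0+\Sigma\}.$$
This subset of $D_t$ is connected, because decreasing the coordinates $\ell_i\cdot x$ within $P$ does not leave it.

Suppose $\delta(t_0)\ne0$ for some $t_0\in(0,T)$. Since $\Sigma\cap(-\Sigma)=\{0\}$, we may assume $\delta(t_0)\notin\Sigma$, interchanging the histories if necessary. Then $x+\delta(t)\in D$ for $(t,x)$ near $(t_0,x_0)$. In that neighborhood, $\tilde w=\log\rho-\log\tilde\rho$ vanishes off $x_0+\Sigma$. By (2.8),
$$\partial_t\big(\tilde w-(e\cdot y)F\big)=\tfrac12a:\nabla^2\tilde w+\tilde\beta\cdot\nabla\tilde w-\tfrac12|e|^2F^2,$$
with $\tilde\beta$ bounded.

Lemma 2.3 with $\Phi=F$ shows that $e\cdot y$ is constant near $t_0$. The same equation then satisfies the hypotheses of the lemma with $\Phi=F^2$ and $Z(t)=-\frac12|e|^2t$. This is a contradiction. Hence $\delta\equiv0$.

*Step 2. The densities agree on $D$.* By Step 1, $\rho$ and $\rho'$ solve the same linear equation on $D$. Backward uniqueness on $H'$, followed by unique continuation, gives $w=0$ on $(0,T)\times D$. In particular, at every corner $w$ vanishes on $O\setminus(x_0+\Sigma)$.

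*Step 3. The observations agree.* Near a sensor corner, $\Delta_t=0$ for a.e. $t$. Apply Lemma 2.3 to (2.9), locally in time, with $\Phi=F$ and $Z=e\cdot(y-y')$. It shows that $Z$ is constant. The directions span $\mathbb R^k$, so $y-y'$ is constant.

*Step 4. The controls agree.* Near an actuator corner, $h=0$ and $\Delta_t=\lambda_tFe$, where $\lambda_t=\psi(\pi_t)-\psi(\pi'_t)$. Take $\Phi=e\cdot\nabla F$ and $Z(t)=-\int_0^t\lambda_s\,ds$. Then (2.9) reads
$$\partial_t(w-Z\Phi)=\tfrac12a:\nabla^2w+\beta\cdot\nabla w-\lambda_tF\,e\cdot\nabla\log\rho'.$$
The last term is $O(|x-x_0|^{N+1})$, where $N$ is the degree of $\Phi_0$. Lemma 2.3 gives $\lambda=0$ a.e.

Since $C(U)$ is separable, countably many weights suffice in Condition 2. Together with Step 1, this gives $\pi=\pi'$ a.e. □

## 3. Generic models.

Corners are special, but their consequence is typical. Fix $d\ge2$, $k$, $U$ and a bounded Lipschitz field $b$, and write $m=b+g$. We consider two completely metrizable spaces of models.

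(a) Fix $\Lambda>1$. Take all models with $\Lambda^{-1}I\le a\le\Lambda I$ for which $|g|$, the Lipschitz constants in $x$ of $g$ and $a$, and $\|h\|_{C_b^2}$ are at most $\Lambda$. Use locally uniform convergence of $g,a,h,\nabla h,\nabla^2h$.

(b) Fix $2\le r\le\infty$ and a closed ball or closed half-space $S$. Fix an admissible matrix $a$ of class $C^2$ that is constant on a half-space disjoint from $S$. Take all $g\in C(U;C_b^r)$ and $h\in C_b^r$ vanishing outside $S$, with their Banach or Fréchet topology.

Every model belongs to a space of type (a). If $b(x)\cdot x\le-(\Lambda+1)|x|$ for large $|x|$, all models in that space satisfy Condition 3.

THEOREM 3.1. *In each of the spaces* (a) *and* (b), *the models with total recall form a dense $G_\delta$ set.*

PROOF. *Step 1. Failure is an $F_\sigma$ property.* Normalize inputs by $y_0=0$. Metrize them by adding the uniform distance for $y$ to a metric for $\pi$. For rational $T>0$ and $n\ge1$, let $\mathfrak B_{T,n}$ consist of the models having two histories of length $T$ such that:

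- $\rho_T=\rho'_T$ is a probability measure and $\rho_T(\varpi)\ge1/n$;
- the Hölder constants of $y$ and $y'$ are at most $n$;
- the inputs are at distance at least $1/n$.

A model fails to have total recall exactly when it belongs to some $\mathfrak B_{T,n}$. Rational lengths suffice because we can delete a short initial segment.

Let models in $\mathfrak B_{T,n}$ converge, and choose such histories for each. Along a subsequence the inputs converge, and their limits are at distance at least $1/n$. By Lemma 2.1(i) the masses are uniformly bounded. By (1.1), the functions $t\mapsto p^j_t(f)$ are uniformly Lipschitz for each $f\in C_c^2$. We may thus assume that $p_t^j\to p_t$ vaguely for every $t$, with $p$ vaguely continuous.

Write $\mathcal G_t^j=\int\mathcal G_t^{j,u}\pi_t^j(du)$. For each $t$, we have $p_t^j(\mathcal G_t^{j,u}f)\to p_t(\mathcal G_t^uf)$ uniformly in $u$. These functions are uniformly bounded, and the limit is continuous in $(t,u)$. Hence (1.1) passes to the limit.

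Since $\varpi$ vanishes at infinity, Lemma 2.1(i) shows that the limit measures are nonzero. The same argument applies to the primed histories. The common terminal measure has mass at most one, and its $\varpi$-integral is at least $1/n$. After normalization, the limits satisfy all three requirements. Thus $\mathfrak B_{T,n}$ is closed.

*Step 2. Making room for corners.* Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported and equal to one near $0$.

In case (a), multiply $g$, $h$ and $a-I$ by $(1-\varepsilon)\chi(x/R)$. For small $\varepsilon$ and then large $R$, this approximates the given model and satisfies the bounds on $g$ and $h$ strictly. Let $D$ be the exterior of a large ball, and choose a ball $O_*\subset D$.

In case (b) with $r<\infty$, take $z\in\partial S$ and multiply $g,h$ by $1-\chi((x-z)/\varepsilon)$. All their derivatives of order at most $r$ vanish at $z$. So the change tends to zero in $C_b^r$, uniformly in $u$. Let $D$ be the union of $S^c$ and a small ball about $z$, and choose a ball $O_*\subset D\cap\operatorname{int}S$.

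In both cases Condition 1 now holds with $c=0$.

*Step 3. Inserting corners.* In $O_*$ choose disjoint closed cubes parallel to the axes, with centers $x^j$ on a line parallel to $e_1$. Let them shrink to a point of $O_*$ belonging to none of them. Since $d\ge2$, removing the closure of their union leaves $D$ connected. If $2r_j$ is the side of the $j$th cube, put
$$F_j(x)=\prod_i\big(r_j^2-(x_i-x_i^j)^2\big)_+^{M},$$
where $M\ge4$ is an integer, with $M>r$ in case (b).

Let $(\psi_j)_{j>k}$ be dense in the unit ball of $C(U)$. Add
$$\sum_{j\le k}\varepsilon_jF_je_j\quad\text{to }h,\qquad\sum_{j>k}\varepsilon_j\psi_j(u)F_je_1\quad\text{to }g.$$
For sufficiently small $\varepsilon_j>0$, these changes are arbitrarily small in $C_b^{M-1}$. Each cube supplies a corner, and Conditions 1 and 2 hold. Theorem 2.1 therefore gives density in case (a), and in case (b) for finite $r$.

For $r=\infty$, perform the construction with any finite order of approximation. The complement of $\mathfrak B_{T,n}$ is open in the $C_b^2$ topology, so we may mollify the added terms without leaving it. This complement is therefore dense and open in the smooth space. Baire's theorem completes the proof. □

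## 4. Occupation measures.

Throughout this section, the model is assumed to have total recall.

**4.1. *Markov controls.*** We first connect solutions with histories. This lemma is standard and does not use total recall.

LEMMA 4.1. *For a solution on $[0,\infty)$, there is a Wiener process $I$, on an extension of the probability space, such that*
$$d\mu_t(f)=\mu_t(L^{\pi_t}f)\,dt+\gamma_{\mu_t}(f)\cdot dI_t.\tag{4.1}$$
*Put $Y_t=I_t+\int_0^t\mu_s(h)\,ds$ and*
$$\rho_t=\exp\Big(\int_0^t\mu_s(h)\cdot dY_s-\tfrac12\int_0^t|\mu_s(h)|^2ds\Big)\mu_t.$$
*Almost surely, $(Y,\pi,\rho)$ is a history on every interval $[0,T]$.*

PROOF. Apply the martingale property to $\nu(f)$ and $\nu(f)\nu(f')$. The martingale parts of $\mu(f)$ and $\mu(f')$ then have bracket $\int\gamma_{\mu_s}(f)\cdot\gamma_{\mu_s}(f')\,ds$. Take a countable dense family of functions $f$, scaled to give an $\ell^2$-valued martingale. The representation theorem for continuous martingales gives (4.1) [Da Prato and Zabczyk (1992), Theorem 8.2].

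By the product rule,
$$d\rho_t(f)=\rho_t(L^{\pi_t}f)\,dt+\rho_t(fh)\cdot dY_t.\tag{4.2}$$
Expand $e^{-Y_t\cdot h}$ in its power series and apply Itô's formula to $\rho_t(e^{-Y_t\cdot h}f)$. This is justified by stopping and by $h\in C_b^2$. The stochastic integrals cancel, and (1.1) remains. Finally, $Y$ is locally $\frac13$-Hölder. □

THEOREM 4.1. *There is a Borel map $v:E\to\mathscr P(U)$, depending only on the model, such that every solution satisfies*
$$\pi_t=v(\mu_t)\quad\text{for a.e. }t,\ \text{almost surely}.$$
*Moreover, $(\mu_s)_{s\le t}$ is almost surely a Borel function of $\mu_t$, and this function does not depend on the solution. In particular, $\mu$ is always Markov in its own filtration.*

PROOF. Consider histories of length $T$, normalized by $y_0=0$ and $\rho_T(1)=1$. They form a Borel subset of a Polish space of paths. The map to $\rho_T$ is continuous, and it is injective by total recall and Lemma 2.2. By the Lusin–Souslin theorem, its image $E_T$ is Borel and its inverse is Borel. With Lemma 4.1, this proves the second assertion.

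For $\nu\in\bigcup_nE_{1/n}$, the histories ending at $\nu$ agree on their common final segments. Define $v(\nu)$ as the limit, as $n\to\infty$, of the average of their control over the last $1/n$ units of time. Where this is undefined, give $v$ a fixed value. The first assertion follows from Lebesgue's differentiation theorem. □

Thus the closed-loop martingale problem for $v$ has among its solutions all solutions of the controlled problem. For these models, an optimal Markov control need not say anything about how to act unless it comes with regularity or a selection rule.

**4.2. *The ergodic problem.*** We call $\mu$ *time-homogeneous Markov* if there are kernels $P_s$ such that, for all $s,t$, the conditional law of $\mu_{t+s}$ given $(\mu_r)_{r\le t}$ is almost surely $P_s(\mu_t,\cdot)$.

THEOREM 4.2. (i) *Each $\eta\in\Gamma$ is the occupation measure of exactly one stationary solution, up to equality in law. This law is determined by the marginal of $\eta$ on $E$, and $\mu$ is time-homogeneous Markov.*

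(ii) *The measure $\eta$ is extreme if and only if this solution is ergodic. Each point of $\Gamma$ is the barycenter of a unique probability measure on the extreme points.*

(iii) *Distinct extreme points have mutually singular marginals on $E$.*

PROOF. The inverse maps in the preceding proof combine to a Borel map $\Theta$ on $\bigcap_nE_n$. For every stationary solution, $\Theta(\mu_0)=(\mu_s)_{s\le0}$ almost surely. The law of $\mu_0$ thus determines the law of the past. By stationarity it determines the law of $\mu$, and $\pi=v(\mu)$. Theorem 4.1 and stationarity give the Markov assertion. This proves (i).

We may identify stationary solutions with the stationary path laws solving the martingale problem for $A\Psi(\nu,v(\nu))$. This class is defined by countably many linear identities, so it is closed under mixtures. Each invariant event agrees almost surely with an event in the remote past. Conditioning on the invariant $\sigma$-field therefore preserves these identities. Hence almost all ergodic components of a solution are solutions.

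The bijection in (i) is Borel in both directions and respects mixtures. So (ii) follows from the existence and uniqueness of the ergodic decomposition.

By the ergodic theorem in negative time, distinct ergodic laws are singular on the past. Pulling back a separating set by $\Theta$ gives (iii). □

**4.3. *Density of the extreme points.*** A metrizable Choquet simplex with more than one point and dense extreme points is unique up to affine homeomorphism [Lindenstrauss, Olsen and Sternfeld (1978)]. It is called the Poulsen simplex. To identify $\Gamma$ with it, we need to move from one ergodic solution to another.

Let $\mathcal D$ be the Polish space of probability densities with the $L^1$ metric. The next proof uses the decay of a convex functional of the ratio of two filters, an idea found in Clark, Ocone and Coumarbatch (1999).

LEMMA 4.2. *Let $\eta$ be extreme in $\Gamma$. There is a measurable family of laws of solutions, one starting at each $\nu\in\mathcal D$, with the following properties. For each $T$, the law of the state at time $T$ defines a Feller kernel on $\mathcal D$. For bounded Lipschitz $\Psi$ on $E\times U$, the integral of $\Psi$ against the occupation measure on $[0,T]$ tends to $\eta(\Psi)$ as $T\to\infty$, uniformly for $\nu$ in compact subsets of $\mathcal D$.*

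Here $E$ carries the bounded Lipschitz metric.

PROOF. Let $(\mu,\pi)$ be the ergodic solution for $\eta$, with probability $\mathbb P$ and filtration $(\mathscr F_t)$. Apply Lemma 4.1 from time $-1$.

*Step 1. Changing the initial value.* Equation (2.2) has a continuous, strictly positive fundamental solution with Gaussian bounds, which represents its finite-energy solutions [Aronson (1968)]. It defines positive linear operators $K_{s,t}$ on $L^1$, measurable in the input, with $\rho_t=K_{s,t}\rho_s$. By total recall, $K_{t,t+1}$ is a fixed function of $\mu_{t+1}$.

For a nonnegative $\mathscr F_0$-measurable density $\nu$ of bounded mass, put
$$\theta_t=\frac{K_{0,t}\nu}{K_{0,t}\mu_0},\qquad M_t^\nu=\mu_t(\theta_t),\qquad\mu_t^\nu=\frac{K_{0,t}\nu}{(K_{0,t}\nu)(1)}.$$
Reversing the computation in Lemma 4.1 shows that $K_{0,t}\nu$ satisfies (4.2). Hence
$$dM_t^\nu=M_t^\nu\big(\mu_t^\nu(h)-\mu_t(h)\big)\cdot dI_t.$$
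Since $h$ is bounded, $M^\nu$ is a martingale. The same argument applies from any starting time.

If $\nu\le n\mu_0$, then $\theta_t\le n$ and $M^\nu\le n$. For $\nu\in\mathcal D$, positivity of $\mu_0$ gives
$$\mathbb E\|\nu-\nu\wedge n\mu_0\|_1\longrightarrow0.\tag{4.3}$$
So $M^\nu$ is uniformly integrable. By Girsanov's theorem, $(\mu^\nu,\pi)$ is a solution starting at $\nu$ under $\mathbb P^\nu=M_\infty^\nu\mathbb P$.

*Step 2. The two filters merge.* Suppose first that $\nu\le n\mu_0$. Define Markov operators
$$\widehat K_tf=\frac{K_{t,t+1}(f\mu_t)}{K_{t,t+1}\mu_t}=\int f(x)\,r_t(x,\cdot)\,\mu_t(dx).$$
Here $r_t>0$ and $\theta_{t+1}=\widehat K_t\theta_t$. The martingale property, applied from time $t$ to $\theta_t^2\mu_t$, gives
$$\mathbb E\mu_{t+1}\big(\widehat K_t(\theta_t^2)\big)=\mathbb E\mu_t(\theta_t^2).$$
Consequently,
$$\mathbb E\mu_t(\theta_t^2)-\mathbb E\mu_{t+1}(\theta_{t+1}^2)=\tfrac12\mathbb E\iint(\theta_t(x)-\theta_t(x'))^2R_t(x,x')\,\mu_t(dx)\mu_t(dx'),$$
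where $R_t(x,x')=\int r_t(x,z)r_t(x',z)\,\mu_{t+1}(dz)>0$.

The integral of the left side over $[0,T]$ is at most $n^2$, and $(\mu_t,R_t)$ is stationary. For every $\varepsilon>0$, therefore,
$$\frac1T\int_0^T\mathbb E\operatorname{Var}_{\mu_t}(\theta_t)\,dt\le\frac{n^2}{\varepsilon T}+n^2\,\mathbb E(\mu_0\otimes\mu_0)(R_0<\varepsilon).$$
Let $T\to\infty$ and then $\varepsilon\to0$. It follows that
$$\frac1T\int_0^T\mathbb E\mu_t\big(|\theta_t-M_t^\nu|\big)\,dt\longrightarrow0.$$
By linearity, the martingale property and (4.3), this extends to every $\nu\in\mathcal D$. For such $\nu$ the integrand equals $\mathbb E^\nu\|\mu_t^\nu-\mu_t\|_1$. Since $\mathbb P^\nu\ll\mathbb P$, the ergodic theorem now gives
$$\frac1T\int_0^T\mathbb E^\nu\Psi(\mu_t^\nu,\pi_t)\,dt\longrightarrow\eta(\Psi).$$

*Step 3. Uniformity.* Suppose $\Psi$ is bounded and $L^1$-Lipschitz in its first argument. Then $\rho\mapsto\rho(1)\Psi(\rho/\rho(1),u)$ is $L^1$-Lipschitz on nonnegative densities. By positivity of $K_{0,t}$,
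$$\big|\mathbb E^\nu\Psi(\mu_t^\nu,\pi_t)-\mathbb E^{\nu'}\Psi(\mu_t^{\nu'},\pi_t)\big|\le C\,\mathbb EM_t^{|\nu-\nu'|}=C\|\nu-\nu'\|_1.$$
The constant does not depend on $t$. This proves both the Feller property and the uniform convergence. □

THEOREM 4.3. *Assume, in addition to total recall, that Condition 3 holds and that $U$ has at least two points. Then $\Gamma$ is the Poulsen simplex. For every $\pi_*\in\mathscr P(U)$, it has an extreme point whose control is identically $\pi_*$.*

PROOF. *Step 1. Compactness.* Let $\mathcal V(x)=\exp(\delta\sqrt{1+|x|^2})$. For small $\delta>0$, Condition 3 gives $L^u\mathcal V\le\delta'(C_0-\mathcal V)$, with constants $\delta',C_0>0$. Apply (4.1) to concave truncations of $\mathcal V$ and remove the truncation. Every solution satisfies
$$\mathbb E\mu_t(\mathcal V)\le e^{-\delta't}\,\mathbb E\mu_0(\mathcal V)+C_0.\tag{4.4}$$
For a stationary solution the same calculation gives $\mathbb E\mu_0(\mathcal V)\le C_0$. Thus the closed set $\Gamma$ is compact. By Theorem 4.2, it is a Choquet simplex.

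Take the filter with constant control $\pi_*$, starting from a compactly supported measure. By (4.4), its finite-horizon occupation measures have a limit point as $T\to\infty$. This limit lies in $\Gamma$ and has the form $\eta_0\otimes\pi_*$. The corresponding stationary solution has control $\pi_*$, and so do almost all its ergodic components. This proves the last assertion, and shows that $\Gamma$ has more than one point.

We also need tightness in $\mathcal D$. For $t\ge1$, Lemma 2.1 bounds the supremum and Hölder norms of $\mu_t$ in terms of $\max_{s\in[t-1,t]}|Y_s-Y_t|$. These maxima are tight over all solutions and all $t$. Consequently, the laws of $\mu_t$, over all solutions and times $t\ge1$ with a given bound on $\mathbb E\mu_t(\mathcal V)$, are tight in $\mathcal D$.

*Step 2. Concatenation.* Let $\eta_1,\dots,\eta_n$ be extreme points, with repetitions allowed, and let $T\ge1$. Starting from $\nu\in\mathcal D$, run the solution of Lemma 4.2 for $\eta_1$ during time $T$. From its endpoint run the one for $\eta_2$ during time $T$, and continue through $\eta_n$. The endpoint of this cycle defines a Feller kernel on $\mathcal D$.

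By (4.4), Step 1 and the Krylov–Bogolyubov argument, this kernel has an invariant law under which $\nu(\mathcal V)$ is integrable. Passing to a component, we may take the law to be ergodic. By (4.4), the mean of $\nu(\mathcal V)$ is then at most $2C_0$ for all large $T$.

Start from this law and repeat the cycle. The successive pieces of path form a stationary ergodic sequence. Shifting time by an independent uniform variable in $[0,nT]$ gives a stationary ergodic solution. By Theorem 4.2, its occupation measure $\eta^T$ is extreme.

By Step 1, the laws of the initial values of the $n$ stages are tight in $\mathcal D$, uniformly for large $T$. Lemma 4.2 therefore gives
$$\eta^T\longrightarrow\frac1n\sum_{i=1}^n\eta_i\qquad\text{as }T\to\infty.$$
Such averages are dense in $\Gamma$ by the Krein–Milman theorem. Hence the extreme points are dense. □

REMARK. If $\pi_*$ is not a Dirac measure, Theorem 4.2 shows that the extreme point above belongs to no stationary solution with an ordinary $U$-valued control.

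**4.4. *The discounted and finite-horizon problems.*** These occupation measures have no time coordinate. The filter supplies it.

THEOREM 4.4. *Fix $\nu\in E$ and consider solutions with $\mu_0=\nu$. There is a Borel function $\mathsf t$ on $E$ such that $\mathsf t(\mu_t)=t$ almost surely for each such solution, and $\mu$ is time-homogeneous Markov. The discounted occupation measure for any one $\alpha>0$ determines the law of the solution. The occupation measure with horizon $T$ determines its law on $[0,T]$.*

PROOF. We first show that $\mu$ almost surely never returns to $\nu$. If no history of positive length ends at $\nu$, this is immediate. Otherwise, total recall gives a single locally $\frac13$-Hölder function $\bar y$, on an interval with right endpoint $0$, such that every history of length $r$ ending at $\nu$ satisfies
$$y_s-y_0=\bar y(s-r)-\bar y(-r).$$

A return at some time $r\ge4\varepsilon$ thus places $(Y_\varepsilon,Y_{2\varepsilon},Y_{3\varepsilon},Y_{4\varepsilon})$ on a fixed locally $\frac13$-Hölder curve in $\mathbb R^{4k}$. This curve has Hausdorff dimension at most three, so it is Lebesgue null. By Girsanov's theorem the vector has a density. Letting $\varepsilon\downarrow0$ proves the claim.

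Now consider normalized histories of arbitrary length that start at $\nu$ and do not return there. The endpoint map is injective on this Borel set. Indeed, suppose histories of lengths $t<t'$ had the same endpoint. Total recall and Lemma 2.2 would make the longer one visit $\nu$ at time $t'-t$.

The Lusin–Souslin theorem therefore gives a Borel map that sends $\mu_t$ to $(t,\mu_{\cdot\wedge t})$, for every solution starting at $\nu$. Its first component is $\mathsf t$. Choose versions $P_{t,s}$ of the conditional law of $\mu_{t+s}$ given $\mu_t$, jointly measurable in $t$ and the state. The kernels $P_s(\nu',\cdot)=P_{\mathsf t(\nu'),s}(\nu',\cdot)$ give time homogeneity.

The same Borel map sends the state marginal of the occupation measure to the law of $(\tau,\mu_{\cdot\wedge\tau})$. Here $\tau$ is independent of the solution, and is exponential with parameter $\alpha$ or uniform on $[0,T]$. This determines the law of $\mu$ on the relevant interval, and $\pi=v(\mu)$. □

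## 5. Open problems.

1. Is total recall generic in the space (a) when $d=1$? Step 4 of Lemma 2.3 needs a nonzero complex null vector, and there is none in that dimension.
2. Does total recall hold generically for signals on a compact manifold of dimension at least two? Our proof uses a half-space to retain the past.
3. How accurately can the input be recovered from an approximate value of the filter? The arguments here concern exact values and give no rate.
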